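# Relaxed Barrier Function Based Model Predictive Control without Terminal Cost: Global Stability with a Logarithmic Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that relaxed logarithmic barrier function based model predictive control needs neither a terminal set nor a terminal cost. For every stabilizable linear system and every polynomial relaxation with parameter $\delta$, a prediction horizon of order $\ln(1/\delta)$ yields global exponential stability and nearly optimal performance. The known horizon estimates can be of order $\delta^{-2}\ln(1/\delta)$ or larger for this problem. Moreover, the constraints are satisfied exactly on any given compact subset of the interior of the maximal control invariant set. For a positive definite state weight, it suffices to take $\delta$ proportional to the barrier weight $\varepsilon$, whereas the existing certificate requires $\delta$ to be exponentially small in $1/\varepsilon$. A scalar example shows that the orders of both the horizon and the relaxation parameter are optimal.

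## I. Introduction

Model predictive control (MPC) generates a feedback by repeatedly solving a finite-horizon optimal control problem. Stability is commonly enforced through a terminal set and a terminal cost [1]. In barrier function based MPC [2], the inequality constraints are moved into the cost function with a weight $\varepsilon$. If each logarithm is replaced by a smooth penalty below a threshold $\delta$, as in [3], the on-line problem becomes an unconstrained convex program that is solvable for every state.

Feller and Ebenbauer [4] proved that such relaxed schemes can be globally asymptotically stabilizing without a terminal set. Later work has treated inexact optimization [5], hard input constraints [6], and a relaxation of the initial state instead of the constraints [7]. However, two limitations of the global results in [4], [5] remain.

First, they rely on a tailored terminal cost. For systems that are only stabilizable, the relaxation has to be quadratic and the terminal weight grows like $\varepsilon/\delta^2$ [4, Thm. 5]. One may try to drop the terminal cost by using the general theory in [8]–[10]. This leads to horizons of order $\chi\ln\chi$, where $\chi$ bounds the ratio of the optimal cost to the first stage cost. But $\chi$ can be of order $\varepsilon/\delta^2$ or larger, see Section V.

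Second, exact constraint satisfaction is certified by comparing the value function with the barrier value on the boundary, which is only of order $\varepsilon\ln(1/\delta)$ [4, Lemma 5]. When constraints are active, this forces $\delta$ to be exponentially small in $1/\varepsilon$. In addition, the region recovered with the quadratic terminal cost consists of states that can be steered exactly to the origin [4, Thm. 7]. It has empty interior if the plant has a nonzero uncontrollable eigenvalue.

In this paper, we remove both limitations. We prove global exponential stability for horizons of order $\ln(1/\delta)$, with no terminal cost or with an arbitrary fixed quadratic one (Section IV-A). We also give a terminal cost that is stabilizing for all horizons, all relaxing functions of [4], and all stabilizable systems (Section IV-B). We then establish exact constraint satisfaction for $\delta$ of order $\varepsilon$ (Section IV-C) and a closed-loop cost within a factor $1+O(\varepsilon)$ of the hard constrained optimum (Section IV-D). Section V contains a design procedure and matching lower bounds.

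Our main tool is an inequality which bounds the infinite-horizon cost of a *slightly shrunken* state by the finite-horizon cost of the original state. The shrinkage decays at a geometric rate that does not depend on $\delta$. It plays the role of the multiplicative estimates of relaxed dynamic programming [8], [11], whose rate deteriorates with $\chi$.

The underlying idea of mixing an admissible trajectory with a stabilizing one is known. Boccia, Grüne, and Worthmann [12] used it to show that hard constrained MPC without terminal conditions stabilizes compact subsets of the interior of the viability kernel. Geometric convergence results for sets are given in [13], [14]. What we add is a choice of mixing weights that does not increase the total cost, for any initial state and however steep the penalty. Our terminal cost in Section IV-B is a weighted finite tail in the spirit of [15]–[17]. Lower bounds on the slacks of a single nonrelaxed barrier problem can be found in [18], while ours concern the entire closed loop of the relaxed scheme.

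Throughout, $\|\cdot\|$ denotes the Euclidean or the induced matrix norm, $t_+=\max\{t,0\}$, and $C^i$ is the $i$-th row of a matrix $C$.

## II. Problem Setup

We consider the system
$$x(k+1)=Ax(k)+Bu(k)\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $(A,B)$ stabilizable. We write $z=(x,u)$. A *trajectory from $x$* is a sequence $z_k=(x_k,u_k)$ that obeys (1) with $x_0=x$. The state and input constraints are compact polytopes $\mathcal X$ and $\mathcal U$, which we combine into
$$\mathcal Z=\mathcal X\times\mathcal U=\{z: s_i(z):=d_i-C^iz\ge0,\ i=1,\dots,q\},\qquad d_i>0 .$$
Let $\underline d=\min_i d_i$, $\bar d=\max_i d_i$, and $g(z)=\max_i C^iz/d_i$, so that $\mathcal Z=\{g\le 1\}$. By compactness, there are $\kappa_1,\kappa_2>0$ with
$$g(z)\ge\kappa_1\|z\|,\qquad |C^iz|/d_i\le\kappa_2\|z\|\qquad\text{for all } z,\ i.$$

For $0<\delta\le\underline d$, the relaxed logarithm is $b(s)=-\ln s$ for $s>\delta$. For $s\le\delta$, it is given by one of the relaxing functions used in [4],
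$$b(s)=\frac{p-1}{p}\left[\Big(\frac{s-p\delta}{(p-1)\delta}\Big)^p-1\right]-\ln\delta\qquad\text{or}\qquad b(s)=e^{1-s/\delta}-1-\ln\delta .$$
Here $p\ge2$ is an even integer, and we refer to the second choice as $p=\infty$. The recentered barrier function is
$$\hat B(z)=\sum_{i=1}^q\omega_i\psi_i(C^iz),\qquad \psi_i(t)=b(d_i-t)+\ln d_i-t/d_i,\qquad\omega_i\ge1 .$$
This covers both recentering methods of [4]. Gradient recentering corresponds to $\omega_i=1$, and for weight recentering the linear terms sum to zero.

Let $\ell(z)=x^\top Qx+u^\top Ru$ with $Q\succeq0$, $R\succ0$, and let $\hat\ell=\ell+\varepsilon\hat B$ with $\varepsilon>0$. The open-loop problem is
$$\hat J_N^*(x)=\min\Big\{\sum_{k=0}^{N-1}\hat\ell(z_k)+F(x_N):\ (z_k)\text{ is a trajectory from }x\Big\},\tag{2}$$
where $F\ge0$ is continuous. The case of main interest is $F=0$. At each time, the first input of a minimizer is applied, and $z(k)=(x(k),u(k))$ denotes the resulting closed-loop trajectory.

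We write $V_N$ for the value of (2) with $F=0$, and $V(x)$ for the infimum of $\sum_{k\ge0}\hat\ell(z_k)$ over all infinite trajectories from $x$.

## III. Preliminary Results

### A. Properties of the Relaxed Stage Cost

For $s\le\delta$ and finite $p$, we have
$$-b'(s)=\frac1\delta\Big(1+\frac{\delta-s}{(p-1)\delta}\Big)^{p-1},\qquad b''(s)=\frac1{\delta^2}\Big(1+\frac{\delta-s}{(p-1)\delta}\Big)^{p-2}.$$
Both powers are at most $e^{1-s/\delta}$, and they are replaced by this expression if $p=\infty$. Hence $b$ is a decreasing $C^2$ function, and $b''$ is positive and nonincreasing. Since $\sigma e^{1-\sigma}\le1$, we also have
$$-b'(s)\le 1/s,\qquad b''(s)\le 1/s^2\qquad\text{for all }s>0.\tag{3}$$
Moreover, $\psi_i(0)=\psi_i'(0)=0$, so that
$$\psi_i(t)=t^2\int_0^1(1-\theta)\,b''(d_i-\theta t)\,d\theta .\tag{4}$$
Taking an index that attains $g(z)$ gives
$$\hat B(z)\ge g(z)^2/2\ge\kappa_1^2\|z\|^2/2.\tag{5}$$

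The next lemma separates the shape of the sublevel sets of $\hat\ell$, which is controlled uniformly in $\delta$, from the steepness of $\hat\ell$, which is not.

**Lemma 1.** *a) There is $r\in(0,1)$ such that*
$$\|w\|\le r\|z\|\quad\Longrightarrow\quad\hat\ell(w)\le\hat\ell(z)\ \text{ and }\ g(w)\le g(z).\tag{6}$$
*The constant $r$ is independent of $\delta$ and $p$. If $Q\succ0$, it is also independent of $\varepsilon$.*

*b) Let $p<\infty$ and $\gamma:=\max\{p,\,2\bar d/\delta\}$. Then, for all $z$ and all $\lambda\ge1$,*
$$\hat\ell(\lambda z)\le\min\{\lambda^\gamma,(\gamma\lambda)^p\}\,\hat\ell(z).\tag{7}$$

*Proof.* a) Let $a=r\kappa_2/\kappa_1$, and take $r$ so small that $a\le\underline d/(4\bar d)$. Let $i$ attain $g(z)$. If $\|w\|\le r\|z\|$, then $|C^jw|\le a\,d_j\,g(z)$ for all $j$. In particular, $g(w)\le g(z)$.

We claim that, for all $t\ge0$,
$$b''\big(d_j(1-at)\big)\le4(\bar d/\underline d)^2\,b''\big(d_i(1-t)\big).$$
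If $at\le1/2$, the left side is at most $4/\underline d^2$ by (3), while $b''(d_i(1-t))\ge1/\bar d^2$. If $at>1/2$, then $t>2$ and
$$d_j(1-at)\ge-\bar d\,at\ge-\underline d\,t/2\ge d_i(1-t),$$
so the claim follows from the monotonicity of $b''$.

Using the claim with $t=\theta g(z)$ in (4) gives $\psi_j(C^jw)\le4a^2(\bar d/\underline d)^4\psi_i(C^iz)$. Thus $\hat B(w)\le\hat B(z)/2$ as soon as $8a^2(\bar d/\underline d)^4\sum_j\omega_j\le1$.

Let $W=\operatorname{diag}(Q,R)$. If $Q\succ0$, we require $r^2\|W\|\le\lambda_{\min}(W)$, which gives $\ell(w)\le\ell(z)$. Otherwise we require $r^2\|W\|\le\varepsilon\kappa_1^2/4$, which gives $\ell(w)\le\varepsilon\hat B(z)/2$ by (5). In both cases (6) follows.

b) Fix $d=d_i$ and let $H(t)=b''(d-t)$. Since $\ell$ is quadratic and (4) holds, it suffices to show that
$$H(\lambda t)\le\min\{\lambda^{\gamma-2},\gamma^p\lambda^{p-2}\}H(t).$$
For $t\le0$ this follows from $H(\lambda t)\le H(t)$. For $0<t<d-\delta$, we have
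$$\frac{tH'(t)}{H(t)}=\frac{2t}{d-t}\le\frac{2(d-\delta)}{\delta}\le\gamma-2 ,$$
and for $t>d-\delta$,
$$\frac{tH'(t)}{H(t)}=\frac{(p-2)\,t}{(p-1)\delta+t-(d-\delta)}\le\max\Big\{p-2,\frac{d-\delta}{\delta}\Big\}\le\gamma-2 .$$
As $H$ is continuous, integration gives the first bound.

For the second bound, let $y(t)=1+(t-d+\delta)_+/((p-1)\delta)$. For $t\ge0$, we have $d^{-2}y^{p-2}\le H\le\delta^{-2}y^{p-2}$ and
$$y(\lambda t)\le\lambda y(t)+\lambda(d-\delta)/\delta\le\lambda(d/\delta)\,y(t).$$
Hence $H(\lambda t)\le(d/\delta)^p\lambda^{p-2}H(t)$. ∎

### B. Finite and Infinite Horizon Costs

Fix $K$ such that $A_K=A+BK$ is Schur stable, and define
$$\Phi_j=\begin{bmatrix}I\\K\end{bmatrix}A_K^j,\qquad\mu_j=\frac{\|\Phi_j\|}{r},\qquad\mu=\sum_{j\ge0}\mu_j>1,\qquad\rho=1-\frac1\mu\le e^{-1/\mu}.$$
Like $r$, these constants do not depend on $\delta$ or $p$, nor on $\varepsilon$ if $Q\succ0$.

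**Lemma 2.** *Let $z_0,\dots,z_{L-1}$, $L\ge1$, be a trajectory from $x$. Then there is an infinite trajectory $(w_k)$ from $(1-\rho^L)x$ that follows the feedback $K$ for $k\ge L$ and satisfies*
$$\sum_{k=0}^\infty\hat\ell(w_k)\le\sum_{k=0}^{L-1}\hat\ell(z_k),\qquad\sup_k g(w_k)\le\max_{k<L}g(z_k).$$

*Proof.* For $0\le i<L$, let $z^{(i)}$ be the trajectory from $x$ that switches to the feedback $K$ at time $i$. That is, $z^{(i)}_k=z_k$ for $k<i$ and $z_k^{(i)}=\Phi_{k-i}x_i$ for $k\ge i$. Define
$$a_i=\frac{\rho^{L-1-i}}{\mu},\qquad\sigma_k=\sum_{i=k}^{L-1}a_i=1-\rho^{L-k}\quad(0\le k\le L).$$
The weights $a_i$ are increasing, and
$$\sigma_{k+1}+\mu a_k=1,\qquad0\le k<L.\tag{8}$$
By linearity, $w=\sum_ia_iz^{(i)}$ is a trajectory from $\sigma_0x=(1-\rho^L)x$ that follows $K$ for $k\ge L$.

Write $\Phi_jx_i=\mu_j\zeta_{j,i}$ with $\|\zeta_{j,i}\|\le r\|z_i\|$. Then
$$w_k=\sigma_{k+1}z_k+\sum_{i=0}^{\min\{k,L-1\}}a_i\mu_{k-i}\,\zeta_{k-i,i},$$
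where the first term is absent for $k\ge L$. The coefficients are nonnegative. Their sum is at most $\sigma_{k+1}+\mu a_k=1$ for $k<L$, and at most $\mu a_{L-1}=1$ for $k\ge L$.

Both $g$ and $\hat\ell$ are convex and vanish at the origin. Therefore (6) gives the bound on $g(w_k)$ as well as
$$\hat\ell(w_k)\le\sigma_{k+1}\hat\ell(z_k)+\sum_{i=0}^{\min\{k,L-1\}}a_i\mu_{k-i}\,\hat\ell(z_i).$$
After summation over $k$, the coefficient of $\hat\ell(z_i)$ is $\sigma_{i+1}+\mu a_i$, which equals one by (8). ∎

**Corollary 1.** *For all $x\in\mathbb R^n$ and $L\ge1$,*
$$V\big((1-\rho^L)x\big)\le V_L(x)\le V(x)<\infty.\tag{9}$$
*If $p<\infty$, then $V$ satisfies (7) in place of $\hat\ell$, and*
$$V_L(x)\ge(1-\gamma\rho^L)\,V(x).\tag{10}$$

*Proof.* The first inequality in (9) follows from Lemma 2, and it shows that $V$ is finite everywhere. The second follows from $\hat\ell\ge0$. Scaling trajectories transfers (7) to $V$. Hence $V_L\ge(1-\rho^L)^\gamma V$, and Bernoulli's inequality gives (10). ∎

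Note that the steepness $\gamma$ enters (10) only as a prefactor and does not affect the rate $\rho$.

## IV. Main Results

### A. Closed-Loop Stability: Terminal Cost Free Approach

We allow for a terminal cost, but we do not ask for any decrease property.

**Assumption 1.** *The degree $p$ is finite, and $0\le F\le\Gamma V$ for some $\Gamma\ge1$.*

For $F=0$ we take $\Gamma=1$. By (5), every $F(x)=x^\top Px$ with $P\succeq0$ is admissible, with
$$\Gamma=\max\{1,\|P\|/(\lambda_{\min}(Q)+\varepsilon\kappa_1^2/2)\}.$$
This includes the terminal cost of [4, Thm. 5], for which $\ln\Gamma=O(\ln(1/\delta))$.

**Theorem 1.** *Let Assumption 1 hold, let $\gamma=\max\{p,2\bar d/\delta\}$, and let*
$$N\ \ge\ N_0:=1+\mu\ln\big(64\,\mu\,\Gamma\gamma^3\big).$$
*Then the origin of the closed-loop system is globally exponentially stable. More precisely, for all $x(0)\in\mathbb R^n$ and $k\ge0$,*
$$\|z(k)\|\le\frac{2\mu}{r}\min\big\{1,\ \gamma^2e^{-k/(2\mu p)}\big\}\,\|x(0)\|,\tag{11}$$
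*and*
$$\sum_{k=0}^\infty\hat\ell(z(k))\le\big(1+e^{-(N-N_0)/\mu}\big)\,V(x(0)).\tag{12}$$

*Proof.* We first derive an approximate Bellman inequality, then a contraction of $V$ over several steps, and finally the norm bound. Let
$$\xi=e^{-(N-N_0)/\mu}\le1,\qquad h=\gamma\rho^{N-1},\qquad\tau=2\Gamma h .$$
By the choice of $N_0$, we have $\tau\le\xi/(32\mu\gamma^2)$ and in particular $h\le1/2$.

i) Take an infinite trajectory from $x$ with cost at most $V(x)+\nu$, where $\nu>0$. Let $S$ be the cost of its first $N$ steps. Then $V(x_N)\le V(x)+\nu-S$, and $S\ge(1-h)V(x)$ by (10). Therefore
$$\hat J_N^*(x)\le S+\Gamma\big(V(x)+\nu-S\big)\le\big(1+(\Gamma-1)h\big)V(x)+\Gamma\nu ,$$
and we let $\nu\to0$. On the other hand, $F\ge0$ and (10) give
$$\hat J_N^*(x(k))\ge\hat\ell(z(k))+V_{N-1}(x(k+1))\ge(1-h)\big[\hat\ell(z(k))+V(x(k+1))\big].$$
Since $(1+(\Gamma-1)h)/(1-h)\le1+\tau$, we obtain
$$\hat\ell(z(k))+V(x(k+1))\le(1+\tau)V(x(k)).\tag{13}$$

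ii) Let $M=\lceil2\mu\ln(2\gamma)\rceil$ and $\alpha=e^{-M/(2\mu)}$. Since $\gamma\ge2$ and $\mu>1$, we have $M\le2\mu\gamma$ and $1/(4\gamma)\le\alpha\le1/(2\gamma)$. Consequently,
$$M\tau\le\frac{\xi}{16\gamma},\qquad(1+\tau)^M\le1+2M\tau\le1+\frac\alpha2,\qquad\gamma\rho^M\le\gamma\alpha^2\le\frac\alpha2 .$$
By induction, (13) implies for $0\le l\le M$ that
$$\sum_{j=0}^{l-1}\hat\ell(z(k+j))+V(x(k+l))\le(1+\tau)^lV(x(k))\le\Big(1+\frac\alpha2\Big)V(x(k)).\tag{14}$$
For $l=M$, the sum is at least $V_M(x(k))\ge(1-\alpha/2)V(x(k))$ by (10). Hence $V(x(k+M))\le\alpha V(x(k))$. Together with (14), this yields
$$\max\{\hat\ell(z(k)),V(x(k))\}\le t_kV(x(0)),\qquad t_k:=2\alpha^{\lfloor k/M\rfloor}\le\min\{2,\,8\gamma e^{-k/(2\mu)}\}.\tag{15}$$
We have $\sum_kt_k=2M/(1-\alpha)\le3M$. Summing (13) therefore bounds the closed-loop cost by $(1+3M\tau)V(x(0))$, which proves (12).

iii) If $x(0)=0$, then $z(k)=0$ by (15) and (5). So let $x=x(0)\ne0$ and $z(k)\neq0$, and set $\lambda=r\|z(k)\|/(\mu\|x\|)$. By (9) with $L=1$, followed by (6) and (15),
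$$V(\lambda x)\le V_1(\mu\lambda x)\le\hat\ell(\mu\lambda x,0)\le\hat\ell(z(k))\le t_kV(x).$$
If $\lambda\ge1$, convexity gives $V(\lambda x)\ge\lambda V(x)$, so $1\le\lambda\le t_k\le2\le\gamma t_k^{1/p}$. If $\lambda<1$, then $V(x)\le(\gamma/\lambda)^pV(\lambda x)$ by Corollary 1, so again $\lambda\le\gamma t_k^{1/p}$.

In both cases $\lambda\le\min\{2,\gamma t_k^{1/p}\}$. Since $(8\gamma)^{1/p}\le2\gamma$, this proves (11). ∎

Thus, without any terminal condition, a horizon of order $\ln(p+1/\delta)$ is globally stabilizing. Both the overshoot bound $2\mu/r$ and the decay exponent in (11) are independent of $\delta$.

**Remark 1.** The proof uses only that $\hat\ell$ is convex, positive definite, and satisfies (6) and (7). It therefore also applies to the classical soft constrained cost $\hat\ell=\ell+\nu\pi$, where $\pi(z)=\sum_i(C^iz-d_i)_+^j$, $j\in\{1,2\}$, and $Q\succ0$.

Indeed, with $a$ as in the proof of Lemma 1, $\pi(w)>0$ implies $g(z)>1/a\ge4$. Then $\pi(w)\le q(a\bar d\,g(z))^j$ and $\pi(z)\ge(\underline d\,g(z)/2)^j$, so (6) holds with $r$ independent of $\nu$. Both $\pi(z)$ and its directional derivative along $z$ are bounded by a multiple of $\|z\|^2$, so (7) holds with $p=2$ and $\gamma=O(1+\nu)$. Hence a horizon of order $\ln(2+\nu)$ is globally stabilizing.

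### B. Closed-Loop Stability: Arbitrary Horizons

For short horizons or for $p=\infty$, a terminal cost cannot be avoided in general, see Theorem 5. The global designs in [4] require either controllability or $p=2$. Property (6) removes both restrictions.

**Theorem 2.** *Let $p\le\infty$, choose $T$ with $\|\Phi_T\|\le r/2$, and let $F(x)=2\sum_{l=0}^{T-1}\hat\ell(\Phi_lx)$. Then the origin of the closed-loop system is globally asymptotically stable for every $N\ge1$. The tail length $T$ is independent of $\delta$ and $p$. If $p<\infty$, Assumption 1 holds with $\Gamma=2T(\gamma\mu)^p$.*

*Proof.* We have $\|2\Phi_Tx\|\le r\|\Phi_0x\|$. Convexity and (6) give $2\hat\ell(\Phi_Tx)\le\hat\ell(2\Phi_Tx)\le\hat\ell(\Phi_0x)$, and hence
$$F(A_Kx)-F(x)=2\hat\ell(\Phi_Tx)-2\hat\ell(\Phi_0x)\le-\hat\ell(x,Kx).$$
Shifting the optimal input sequence and appending $Kx_N$ thus yields $\hat J_N^*(x(k+1))\le\hat J_N^*(x(k))-\hat\ell(z(k))$. The function $\hat J_N^*$ is finite and convex, hence continuous, and it vanishes at the origin. By (5), it is a radially unbounded strict Lyapunov function.

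Finally, $\|\Phi_lx/\mu\|\le r\|x\|$, so (7) and (6) give
$$\hat\ell(\Phi_lx)\le(\gamma\mu)^p\hat\ell(\Phi_lx/\mu)\le(\gamma\mu)^pV_1(x)\le(\gamma\mu)^pV(x).\qquad∎$$

### C. Exact Constraint Satisfaction Guarantees

Let $\mathcal X_\infty$ be the maximal control invariant set, that is, the set of states from which some infinite trajectory stays in $\mathcal Z$. No controller can satisfy the constraints from any other state. The set $\mathcal X_\infty$ is convex and contains a neighborhood of the origin. Hence every compact subset of its interior lies in $(1-\eta)\mathcal X_\infty$ for some $\eta\in(0,1)$.

From now on, let $\varepsilon\le1$ and $\Lambda=\ln(e/\eta)$. The positive constants $c,c',c_1,c_2,\dots$ depend only on $A,B,K,Q,R,C,d,\omega$, and $r$. In particular, they are independent of $\delta,p,\eta,\Gamma,N$, and also of $\varepsilon$ if $Q\succ0$.

We first construct a comparison trajectory that keeps a distance from the boundary.

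**Lemma 3.** *For every $x\in(1-\eta)\mathcal X_\infty$, there is a trajectory $(w_k)$ from $x$ with $g(w_k)\le1-\eta/2$ for all $k$ and $\sum_k\|w_k\|^2\le c_1\Lambda\|x\|^2$. Moreover, $V(x)\le c_2\Lambda^2\|x\|^2$.*

*Proof.* If $\kappa_2r\mu\|x\|\le1/2$, take $w_k=\Phi_kx$. Then $g(w_k)\le1/2$ and $\sum_k\|w_k\|^2\le(r\mu)^2\|x\|^2$.

Otherwise, let $L=\lceil\mu\ln(2/\eta)\rceil$, so that $\rho^L\le\eta/2$. Apply Lemma 2 to a trajectory in $\mathcal Z$ from $x/(1-\eta)$, and multiply the result by $(1-\eta)/(1-\rho^L)\le1-\eta/2$. This gives a trajectory from $x$ with $g(w_k)\le1-\eta/2$. It satisfies $\|w_k\|\le1/\kappa_1$ and follows $K$ for $k\ge L$, so
$$\sum_k\|w_k\|^2\le\big(L+(r\mu)^2\big)/\kappa_1^2 .$$
As $L\le(\mu+1)\Lambda$ and $\|x\|$ is bounded from below, the first claim follows.

With $\beta=1-\eta/2$, (3) and (4) give
$$\psi_i(C^iw_k)\le\kappa_2^2\|w_k\|^2\int_0^1\frac{1-\theta}{(1-\beta\theta)^2}\,d\theta\le\kappa_2^2\|w_k\|^2\int_0^1\frac{d\theta}{1-\beta\theta}\le2\kappa_2^2\Lambda\|w_k\|^2 .$$
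Summation proves the bound on $V(x)$. ∎

The next lemma shows that moving towards a feasible point increases the barrier only slightly. If the move enlarges a small slack substantially, the barrier decreases.

**Lemma 4.** *Let $\|z\|\le2\mu/(r\kappa_1)$, $w\in\mathcal Z$, $0<t\le1/2$, and $\tilde z=(1-t)z+tw$. Then*
$$\hat B(\tilde z)\le\hat B(z)+c_3t\|w\|^2.\tag{16}$$
*If, in addition, $s_i(z)\le\Delta$ and $s_i(\tilde z)\ge s_i(z)+7\Delta$ for some $i$ and some $\Delta\ge\delta$, then*
$$\hat B(\tilde z)\le\hat B(z)+c_3t-2.\tag{17}$$

*Proof.* For every $j$, we have $s_j(\tilde z)\ge(1-t)s_j(z)$. This implies $b(s_j(\tilde z))\le b(s_j(z))+2t$. For $s_j(z)\le0$ this is due to monotonicity, and for $s_j(z)>0$ it follows from (3) and $-\ln(1-t)\le2t$. The linear part of each $\psi_j$ changes by at most $t\kappa_2\|w-z\|$. Hence $\hat B(\tilde z)-\hat B(z)$ is at most a constant times $t$, which gives (16) if $\|w\|\ge1/(2\kappa_2)$.

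If $\|w\|<1/(2\kappa_2)$, then $\psi_j(C^jw)\le2\kappa_2^2\|w\|^2$ by (3) and (4). In this case (16) follows from the convexity bound $\hat B(\tilde z)\le\hat B(z)+t\hat B(w)$.

For (17), we replace the estimate of the $i$-th logarithmic term in the first paragraph. Since $b$ is decreasing and convex,
$$b(s_i(\tilde z))-b(s_i(z))\le b(8\Delta)-b(\Delta)=-\ln8<-2 .$$
As $\omega_i\ge1$, the claim follows. ∎

**Theorem 3.** *There is $c\in(0,1]$ with the following property. Let Assumption 1 hold, let $\eta\in(0,1)$, and let*
$$\delta\le\Delta:=\frac{c\,\varepsilon\,\eta}{\ln(e/\eta)},\qquad N\ge N_0+\mu\ln(1/\delta).\tag{18}$$
*Then, for every $x(0)\in(1-\eta)\mathcal X_\infty$, the closed loop satisfies $s_i(z(k))>\Delta$ for all $i$ and all $k\ge0$. In particular, all state and input constraints hold strictly.*

*Proof.* Let $x=x(0)$ and $\hat J_{\rm cl}=\sum_k\hat\ell(z(k))$. Since $\|x\|\le1/\kappa_1$, (11) gives $\|z(k)\|\le2\mu/(r\kappa_1)$. By (12), Lemma 3, and $\eta\Lambda\le1$,
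$$\hat J_{\rm cl}-V(x)\le\delta\,V(x)\le c\,c_2\,\varepsilon\|x\|^2.\tag{19}$$

Suppose that $s_i(z(k_*))\le\Delta$ for some $i$ and $k_*$. Let $c\le\underline d/56$, take $(w_k)$ from Lemma 3, and define
$$\tilde z_k=(1-t)z(k)+tw_k,\qquad t=\frac{28\Delta}{\eta\underline d}=\frac{28\,c\,\varepsilon}{\underline d\,\Lambda}\le\frac12 .$$
This is a trajectory from $x$. Since $s_i(w_{k_*})\ge\eta\underline d/2$ and $\Delta\le\eta\underline d/4$, we have
$$s_i(\tilde z_{k_*})-s_i(z(k_*))\ge t\eta\underline d/4=7\Delta .$$

We apply (17) at time $k_*$ and (16) at all other times, and we use $\ell(\tilde z_k)\le\ell(z(k))+t\ell(w_k)$. With Lemma 3 and (19), this gives
$$V(x)\le\sum_k\hat\ell(\tilde z_k)\le\hat J_{\rm cl}+c_4t\Lambda-2\varepsilon\le V(x)+(c\,c_5-2)\varepsilon,$$
where $c_4$ and $c_5$ do not depend on $c$. For $c<2/c_5$, this is a contradiction. ∎

### D. Closed-Loop Performance

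Estimate (12) refers to the relaxed cost. We now compare the closed loop with the original hard constrained problem. Let $J_\infty^*(x)$ be the infimum of $J(w)=\sum_k\ell(w_k)$ over all infinite trajectories in $\mathcal Z$ from $x$.

**Theorem 4.** *Let $Q\succ0$ and let the assumptions of Theorem 3 hold. Then, for all $x(0)\in(1-\eta)\mathcal X_\infty$,*
$$J_\infty^*(x(0))\le\sum_{k=0}^\infty\ell(z(k))\le(1+c'\varepsilon)\,J_\infty^*(x(0)).$$

*Proof.* The lower bound holds because the closed loop stays in $\mathcal Z$. For the upper bound, let $w$ be a trajectory in $\mathcal Z$ from $x=x(0)$ with $J(w)<\infty$, and let $\tilde z_k=(z(k)+w_k)/2$. Convexity of $\ell$ and (16) give
$$V(x)\le\sum_k\hat\ell(\tilde z_k)\le\hat J_{\rm cl}+\frac{J(w)-J(z)}{2}+\frac{\varepsilon c_3}{2}\sum_k\|w_k\|^2 .$$
By (19), it follows that
$$J(z)\le J(w)+2c_2\varepsilon\|x\|^2+c_3\varepsilon\sum_k\|w_k\|^2 .$$
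Moreover, $\|x\|^2\le\sum_k\|w_k\|^2\le J(w)/\lambda_{\min}(W)$ with $W=\operatorname{diag}(Q,R)$. Taking the infimum over $w$ completes the proof. ∎

## V. Example and Design Aspects

### A. Overall MPC Design Procedure

For $Q\succ0$, the above results lead to the following design.

**Step 1: Specifications.** Choose the accuracy $\varepsilon$ and the operating region $(1-\eta)\mathcal X_\infty$. The set $\mathcal X_\infty$ need not be computed.

**Step 2: Relaxation.** Take $p=2$, $F=0$, and $\delta=\Delta$ from (18).

**Step 3: Horizon.** Take $N=\lceil N_0+\mu\ln(1/\delta)\rceil$, which is of order $\ln(e/(\varepsilon\eta))$.

The resulting controller is globally exponentially stabilizing. On the operating region, it satisfies all constraints and is optimal up to a factor $1+O(\varepsilon)$. Table 1 compares the stability results.

*Table 1: Global stability without a terminal set.*

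| Result | $(A,B)$ | Relaxation | Terminal cost | Horizon |
|---|---|---|---|---|
| [4, Thm. 4] | controllable | any | tail ending at the origin | any |
| [4, Thm. 5] | stabilizable | $p=2$ | quadratic, of order $\varepsilon/\delta^2$ | any |
| Theorem 1 | stabilizable | $p<\infty$ | none | $O(\ln(p+1/\delta))$ |
| Theorem 2 | stabilizable | any | tail of fixed length | any |

### B. Analytical Example

Consider
$$x(k+1)=2x(k)+u(k),\qquad\pm x/2\le1,\qquad\pm u\le1,\tag{20}$$
with $Q=1/4$, $R=1$, $\omega_i=1$, and $\varepsilon,\delta\le1$. Here $\mathcal X_\infty=[-1,1]$ and
$$\hat\ell(x,u)=\varphi(x/2)+\varphi(u),\qquad\varphi(t)=t^2+\varepsilon\big(b(1-t)+b(1+t)\big).$$
The function $\varphi$ is even and convex with $\varphi(0)=0$. Since $b''\ge\delta^{-2}$ on $(-\infty,0]$ and $b(0)\le e-1+\ln(1/\delta)$, we have
$$\varphi(1+t)\ge\frac{\varepsilon t^2}{2\delta^2}\quad(t\ge0),\qquad\varphi(1)\le3+\ln(1/\delta).\tag{21}$$

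Every trajectory of finite cost from $x=3/2$ uses some input below $-3/2$. Hence $V(3/2)\ge\varepsilon/(8\delta^2)$, while $V_1(3/2)=\varphi(3/4)$ is bounded uniformly in $\delta$. The constant $\chi=\sup V/V_1$ from the introduction is thus at least of order $\varepsilon/\delta^2$.

**Theorem 5.** *Consider (20) with $F(x)=Px^2$, $P\ge0$.*

*a) If the origin of the closed-loop system is globally asymptotically stable, then $p<\infty$ and*
$$4^N\big(4N(3+\ln(1/\delta))+18P\big)\ge\varepsilon/\delta^2 .\tag{22}$$
*If moreover $p\ge4$, then $2^N\ln(2N)\ge p$.*

*b) Let $P=0$, $\delta\le\varepsilon$, $2^N\ge40/\delta$, and $x(0)=1-\eta$ with $\eta\in(0,1)$. If $u(0)\in\mathcal U$, then*
$$\delta\le40\,\varepsilon\eta\qquad\text{and}\qquad\delta\log_2\frac1{8\delta}\le12\,\eta .$$

*Proof.* a) Problem (2) is smooth and strongly convex in the inputs, so the closed-loop map $f$ is continuous. Global asymptotic stability excludes positive fixed points of $f$, and it excludes that $f(x)>x$ for all $x>0$. Hence $f(x)<x$ for all $x>0$. The first optimal input is therefore below $-x$, which gives $\hat J_N^*(x)\ge\varphi(x)$.

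Now apply the constant input $-v$ with $v=(1-2^{-N})x$. It produces $x_k=v+2^{k-N}x$, so $0<x_k\le2v$ for $k<N$ and $0<x_N\le3v$. Thus
$$\varphi(x)\le2N\varphi(v)+9Pv^2\qquad\text{for all }x>0.\tag{23}$$
For $v=1$ we have $x\ge1+2^{-N}$, and (21) gives (22).

Next, let $x\to\infty$ in (23). For $p=\infty$, we have $\varphi(x)/\varphi(v)\to\infty$ and $v^2/\varphi(v)\to0$, which is a contradiction. For $4\le p<\infty$, the function $\varphi(t)$ is asymptotic to a positive multiple of $t^p$. We obtain $(1-2^{-N})^{-p}\le2N$, and hence $p\,2^{-N}\le\ln(2N)$.

b) See the Appendix. ∎

Part a) has three consequences:

- For fixed $P$ and $\delta\le\varepsilon$, a horizon of order $\ln(p+1/\delta)$ is necessary, which matches Theorem 1.
- Theorem 1 cannot be extended to the exponential relaxation.
- For fixed $N$ and $\varepsilon$, the growth of the quadratic terminal weight in [4] as $\delta\to0$ is unavoidable.

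Part b) shows that the threshold in (18) has the optimal order in $\varepsilon$ for fixed $\eta$, and the optimal order in $\eta$, including the logarithm, for fixed $\varepsilon$.

## VI. Conclusion

We have shown that a polynomially relaxed barrier function based MPC scheme is globally exponentially stabilizing without terminal conditions once the horizon is logarithmic in the steepness of the relaxation. A horizon of the same order, with a relaxation parameter proportional to the barrier weight, gives exact constraint satisfaction and nearly optimal performance on almost all of the maximal control invariant set.

The orders of these bounds are optimal in the worst case, but the constants $\mu$ and $c$ may be conservative for a given plant. Open problems include sharper constants, the optimal joint dependence of the threshold in (18) on $\varepsilon$ and $\eta$, and an extension to schemes that perform only a few optimizer iterations per sampling instant.

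## Appendix

We prove part b) of Theorem 5. Let $(x_k,-v_k)$ be the optimal open-loop trajectory from $x_0=1-\eta$. The optimality conditions read
$$\lambda_N=0,\qquad\lambda_k=\tfrac12\varphi'(x_k/2)+2\lambda_{k+1},\qquad\varphi'(v_k)=\lambda_{k+1},\qquad2x_k=x_{k+1}+v_k .$$
If $x_{N-1}\le0$, backward induction gives $x_0\le0$, which is false. Hence $x_{N-1}>0$, and the same induction shows that $x_k$, $v_k$, and $\lambda_k$ are nonnegative for all $k<N$. In particular, $\lambda_{k+1}\le\lambda_k/2$.

By assumption, $v_0\le1$. Moreover, $\varphi'(1)\le2+e\varepsilon/\delta\le G:=5\varepsilon/\delta$. Therefore
$$\varphi'(v_k)\le2^{-k}G,\qquad y_k:=1-v_k\in[0,1].$$

We have $\varphi'(t)\ge2t$ for $t\ge0$, and $2^N\ge8G$. Hence
$$x_{N-1}/2\le\lambda_{N-1}=\varphi'(v_{N-2})\le1/2 .$$
Since $x_{k+1}-1=2(x_k-1)+y_k$, the inequality $x_{N-1}\le1$ is equivalent to
$$\sum_{k=0}^{N-2}2^{-k-1}y_k\le\eta.\tag{24}$$

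For $k=\lceil\log_2G\rceil\le N-3$, we have $2v_k\le1$ and thus $y_k\ge1/2$. Then (24) gives $\eta\ge1/(8G)$, which is the first claim.

Now let $3\le k\le\log_2(1/\delta)$, so that $k\le N-2$. From $\varphi'(v_k)\ge\varepsilon/\max\{y_k,\delta\}-\varepsilon$, we obtain
$$\frac1{\max\{y_k,\delta\}}\le1+\frac{5}{2^k\delta}\le\frac6{2^k\delta}.$$
As $2^k>6$, this forces $y_k\ge2^k\delta/6$. Each such $k$ contributes at least $\delta/12$ to (24), and there are at least $\log_2(1/\delta)-3$ of them. This is the second claim. ∎
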